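# Optimal Error Exponents for Information Sharing in Networks of Strategic Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strategic agents can be induced to share costly information by the threat of being cut off. Under noisy monitoring, this threat is sometimes carried out against compliant agents. Xu, Song and van der Schaar showed that, without monitoring errors, their rating protocols sustain a sharing profile exactly when $c_i\le\delta B_i$ for all $i$, where $c_i$ is cost, $B_i$ is benefit and $\delta$ is the discount factor. We extend this condition to independent binary compliance signals with error probability $\epsilon$, and to all protocols that observe actions only through these signals. For service outages to have long-run frequency $O(\epsilon^m)$, it is necessary that $c_i\le\delta^{m-1}\min\{\delta B_i,F_i\}$, where $F_i$ is the largest workload that agent $i$ can take on without causing an outage. Strict inequality is sufficient, and a distributed protocol with $m+1$ ratings then works on any topology. For fixed $\epsilon$, $\delta\to1$ and $c_i<\min\{B_i,F_i\}$, we find the exact best exponential decay rate of outages. Distributed protocols that withhold signals during review blocks approach this rate. When benefits are strictly concave in the total efforts of groups of interchangeable neighbors, these results give the optimal welfare loss: its order in $\epsilon$ outside a sequence of critical discount factors, and its exponent in $1/(1-\delta)$.

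**Index Terms.** Information sharing, rating protocols, repeated games, imperfect monitoring, error exponents.

## I. Introduction

Cooperative estimation and distributed learning rely on agents who spend resources for the benefit of their neighbors. A self-interested agent does so only if its future access to information is at stake. Xu, Song and van der Schaar [1] provided this incentive by attaching to each agent a non-strategic Social Network Interface (SNI), which recommends actions, checks compliance and keeps a rating. Their main result [1, Theorem 2] assumes error-free monitoring. It says that a target profile can be supported by an equilibrium rating protocol if and only if $c_i\le\delta B_i$ for every agent.

In those protocols a single false alarm can cost an agent its information, so welfare is lost in proportion to the error probability. We ask how many false alarms a protocol can absorb before service must suffer. Our protocols first ask an accused agent to make up the missing work, with interest. They suspend its service only when its debt grows too large.

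Two features of the network make this difficult. First, nearby debtors compete for the same opportunities to work, and each agent's repayment changes its neighbors' incentives. Second, these conflicts must be resolved locally, since in a large network some agent is nearly always in debt. We handle both with a local amnesty rule. We prove the following results, whose converse parts cover every protocol that observes actions only through the compliance signals.

1. At a fixed discount factor, outage frequency $O(\epsilon^m)$ requires $c_i\le\delta^{m-1}\min\{\delta B_i,F_i\}$, and is achieved when the inequalities are strict (Theorem 1). The case $m=1$ is the inequality of [1].
2. At a fixed error probability, if $c_i<\min\{B_i,F_i\}$, the best decay rate of outages is $\exp(-(J+o(1))/(1-\delta))$, where $J$ is an explicit integral (Theorem 2). The protocols for this result disclose signals only at the ends of review blocks.
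3. For benefits that are strictly concave in group totals, we obtain the corresponding rates for the optimal welfare loss (Proposition 1). On the ring example of [1] with $\delta=0.9$, this loss is $\Theta(\epsilon^6)$, whereas the protocols of [1] lose $\Omega(\epsilon)$.

Section II discusses earlier work, Section III gives the model, and Section IV describes the protocols. Section V states the main theorems, and Section VI applies them to welfare. Section VII concludes. The proofs for Section V are in the Appendix.

## II. Related Works

Enforcement through public labels goes back at least to Kandori [2]. For a seller facing short-lived buyers, Dellarocas [3] showed that noise causes a loss that longer feedback histories cannot remove. When all agents are long-lived, punishment can transfer utility instead of destroying it. This idea underlies the folk theorem of Fudenberg, Levine and Maskin [4], the market-share favors of Athey and Bagwell [5], and the asymptotically efficient rating mechanisms of Xiao and van der Schaar [6]. Make-up work is an instance of it.

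The closest quantitative results concern the speed of convergence as $\delta\to1$. Hörner and Takahashi [7] and Sugaya and Wolitzky [8] identify polynomial rates for discounted payoffs, and [8] allows a mediator to withhold signals. Blanchard and Jaillet [9] study allocation with private values and obtain a range of rates, including exponential ones. Capitaine et al. [10] enforce cooperation by statistical tests. We are not aware of an earlier result that gives the order in Theorem 1 or the exponent in Theorem 2. Table I summarizes the comparison.

| | [1] | [6] | [7], [8] | This paper |
|---|---|---|---|---|
| Interaction | Network | Random matching | General game | Network |
| Regime | Fixed $\delta$ | $\delta\to1$ | $\delta\to1$ | Fixed $\delta$ with $\epsilon\to0$; fixed $\epsilon$ with $\delta\to1$ |
| Result under noise | Loss of order $\epsilon$ | Vanishing loss | Powers of $1-\delta$ | Order in $\epsilon$; exponential rate |

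*Table I. Comparison with earlier results.*

We use several known tools. Debts are promised utilities in the sense of [11]. The amnesty rule is a local version of Abreu's rule that a new offense ends the current punishment [12]. Review blocks and delayed signals come from [13], [14]. The converse uses the change of measure familiar from quickest change detection [15].

## III. System Model

We use the stage game of [1]. There are $N$ agents on an undirected graph. Agent $i$ has neighbor set $\mathcal N_i$ and degree $d_i$, and $d=\max_i d_i$. In each period it chooses efforts $a_i=(a_{ij})_{j\in\mathcal N_i}\in[0,1]^{d_i}$ and receives the *supply vector* $\hat a_i=(a_{ji})_{j\in\mathcal N_i}$. Its utility is
$$u_i(a)=b_i(\hat a_i)-\|a_i\|,$$
where $\|a_i\|=\sum_j a_{ij}$ is its *load*. Each $b_i$ is continuous, concave and nondecreasing, with $b_i(0)=0$. Put $M=\max_i(b_i(\mathbf 1)+d_i)$.

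### A. Strategic Agents

Agents maximize $(1-\delta)\mathbb E\sum_t\delta^tu_i(a(t))$, where $0<\delta<1$. In each period every agent receives a recommended action. Its SNI raises an *alarm* with probability $\epsilon\in(0,1/2)$ if the agent obeys, and with probability $1-\epsilon$ otherwise. Errors are independent across agents and periods.

A *protocol* is any measurable, possibly randomized, rule that produces recommendations and messages from past alarms and its own past outputs. It may be centralized, have unbounded memory and conceal alarms. It receives no other information about actions; in particular, agents do not report on one another. It is an *equilibrium protocol* if no agent gains from any deviation while the others obey.

As in [1], performance is measured by long-run averages under obedience. We write $\bar a$ and $\bar u_i$ for the limits of the time averages of expected actions and utilities. A limit that does not exist is taken along an arbitrary fixed free ultrafilter. Our own protocols are finite Markov chains, so their limits exist.

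Fix a *target* profile $\sigma$, and put
$$c_i=\|\sigma_i\|,\qquad B_i=b_i(\hat\sigma_i).$$
Agent $i$ is *active* if $c_i>0$. A family or sequence of equilibrium protocols, indexed by $\epsilon\to0$ or by $\delta\to1$, *implements* $\sigma$ if $\bar a\to\sigma$.

### B. Service Requirements

The designer specifies, for each agent $j$, a convex set $S_j\subseteq[0,1]^{d_j}$ of acceptable supply vectors, with $\hat\sigma_j\in S_j$.

*Assumption:* (1) $b_j\ge B_j$ on $S_j$. (2) For each $i\in\mathcal N_j$, some $x^{ij}\in S_j$ maximizes the $i$th coordinate over $S_j$ and satisfies $x^{ij}_l\le\sigma_{lj}$ for all $l\ne i$.

Part (2) says that one supplier can take on extra work without adding to the work of another. The *capacity* of agent $i$ is
$$F_i=\sum_{j\in\mathcal N_i}x^{ij}_i\ \ge\ c_i .$$
An *outage* at $j$ is a period whose recommended supply vector for $j$ lies outside $S_j$. Let $p_j$ be its long-run frequency, and let $p=\max_jp_j$.

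*Example 1 (Guaranteed benefit):* For any benefit functions, take $S_j=\{x:b_j(x)\ge B_j\}$. Raising one coordinate of $\hat\sigma_j$ to $1$ gives $x^{ij}$, so $F_i=d_i$.

*Example 2 (No wasted effort):* Partition $\mathcal N_j$ into groups such that $b_j$ depends only on the total effort of each group. Singletons are allowed. Let $S_j$ consist of the vectors with the same group totals as $\hat\sigma_j$. Then $x^{ij}_i$ is the smaller of $1$ and the total of $i$'s group, and the other members of that group reduce their efforts. In the cooperative estimation example of [1], all neighbors form one group.

## IV. Proposed Rating Protocols

### A. Considered Rating Protocol

Time is divided into blocks of $L$ periods, and $\Delta=\delta^L$. Recommendations are constant within a block, and alarms are not disclosed before it ends. An agent's *score* $X\in[0,1]$ is a nondecreasing function of its number of alarms in the block.

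We call the ratings *levels*, with level $0$ the best. All agents start at level $0$, and inactive agents stay there. The following components are defined for each active agent, whose index we omit.

**1) Levels.** Fix $\eta\in(0,1]$. Levels $0,\dots,K$, where $K\ge1$, carry *debts*
$$c=C_0<C_1<\dots<C_K=B-\eta c$$
that satisfy
$$C_{K-1}+\eta(1-\Delta)F\le\Delta C_K,\qquad\text{and}\qquad C_{K-1}<F\ \text{ if }K\ge2. \tag{1}$$
Level $K$ means suspension of service. The load $\ell_k$ and the *payment* $P_k$ at level $k$ are
$$\ell_k=P_k=\min\Big\{F,\frac{C_k-\Delta c}{1-\Delta}\Big\}\quad(k<K),\qquad \ell_K=c,\quad P_K=B+c.$$
Thus $\ell_0=c$ and $c\le\ell_k\le F$.

**2) Recommended strategy.** Two distinct agents are *close* if their graph distance is at most two. A profile of levels is *admissible* if no two close agents both have positive levels. At an admissible profile, each set $\{j\}\cup\mathcal N_j$ contains at most one agent with a positive level. The supply vector recommended for $j$ is:

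- $0$, if $j$ is suspended;
- $(1-s)\hat\sigma_j+sx^{ij}$ with $s=(\ell_{i,k_i}-c_i)/(F_i-c_i)$, if a neighbor $i$ has level $0<k_i<K_i$;
- $\hat\sigma_j$, otherwise.

An outage at $j$ can therefore occur only while $j$ is suspended.

Call an agent *alone* if every agent close to it has level $0$. An agent that is not alone has level $0$, benefit at least $B$, and load at most $c$. Hence, at level $k$,
$$\text{load}\le\ell_k,\qquad \text{utility}\ge B-P_k,\qquad\text{with equalities if the agent is alone.} \tag{2}$$

**3) Rating update rule.** Define
$$\Gamma_k(x)=\frac{C_k-(1-\Delta)P_k+(1+\eta)(1-\Delta)\ell_kx}{\Delta}.$$
These functions satisfy
$$\Gamma_0(0)=c,\qquad c\le\Gamma_k(0)<C_k\quad(k\ge1), \tag{3}$$
$$\Gamma_k(1)\le\frac{C_k+\eta(1-\Delta)F}{\Delta}\le C_K\quad(k<K),\qquad\Gamma_K(1)=C_K. \tag{4}$$
For $0<k<K$, (3) follows from $C_k<\ell_k\le(C_k-\Delta c)/(1-\Delta)$. For $k=K$, we have $\Delta\Gamma_K(0)=\Delta C_K-(1+\eta)(1-\Delta)c$, which is at least $\Delta c$ by (1). Substitution and (1) give (4).

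Thus $\Gamma_k(X)\in[C_0,C_K]$. At the end of a block, each SNI independently rounds $\Gamma_k(X)$ at random to one of the two adjacent debts, preserving its mean. The index of that debt is the *provisional level* $\tilde k$.

An agent with $k=0$ and $\tilde k>0$ is an *entrant*. The amnesty rule is as follows: **an agent's new level is $0$ if some agent close to it is an entrant, and is $\tilde k$ otherwise.**

This rule preserves admissibility. If two close agents both had positive new levels, neither could be an entrant, so both would already have had positive levels.

### B. Operation of the Rating Protocol

Each SNI needs only the levels and entrant flags within two hops. We operate the protocol in two regimes. In each, $\eta$ and the debts are held fixed, and (1) is required to hold near the limit.

*Regime A (rare errors):* $\delta$ is fixed and $\epsilon\to0$. We take $L=1$ and let $X$ be the indicator of an alarm.

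*Regime B (patient agents):* $\epsilon$ is fixed and $\delta\to1$. We fix $0<\tau\le\eta/2$ and take $L=\lceil\tau/(1-\delta)\rceil$, so that $\Delta\to e^{-\tau}$. If the agent has $A$ alarms in the block, put
$$Z=\frac{A/L-\epsilon}{1-2\epsilon},\qquad X=\min\{1,\max\{0,Z+L^{-1/3}\}\}.$$

## V. Distributed Optimal Rating Protocol Design

### A. Sufficient and Necessary Conditions

We need three lemmas. The first applies to every equilibrium protocol. For $\zeta>0$, let $q_i(\zeta)$ be the long-run frequency of recommendations that give agent $i$ a benefit below $B_i-\zeta$ or a load above $F_i+\zeta$. Such a recommendation causes an outage at $i$ or at a neighbor, so
$$q_i(\zeta)\le(d+1)p. \tag{5}$$

**Lemma 1.** *Let $n\ge0$ and $\phi_0,\dots,\phi_{n-1}\in[0,1]$, and put*
$$R=(1-\delta)\sum_{s<n}\delta^s(1-\phi_s)F_i+\delta^n\min\{\delta B_i,F_i\}.$$
*Every equilibrium protocol satisfies $\bar u_i\ge0$ and*
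$$\bar u_i\ge B_i-R-2\zeta-M(\alpha q_i(\zeta)+\beta).$$
*Here one may take $(\alpha,\beta)=(\epsilon^{-n},0)$ or, for any $\gamma>0$,*
$$\alpha=\exp\Big(\gamma+\sum_{s<n}I(\phi_s)\Big),\qquad\beta=\frac{n\log^2(1/\epsilon)}{\gamma^2},$$
*where $I(\phi)$ is the relative entropy of $\mathrm{Bernoulli}(\epsilon+(1-2\epsilon)\phi)$ with respect to $\mathrm{Bernoulli}(\epsilon)$.*

The other two lemmas concern the protocol of Section IV, in either regime and sufficiently near the limit.

**Lemma 2.** *Obedience is optimal for every agent from the start of every block, at every admissible profile.*

**Lemma 3.** *For an active agent, let $\nu_r$ be the long-run frequency of level $r$. Let $\pi_{kr}$ be the probability of $\tilde k\ge r$ when it obeys at level $k$. There is a constant $\kappa>0$ such that*
$$\kappa\nu_r\le\sum_{k<r}\nu_k\pi_{kr}\qquad(1\le r\le K).$$
*Moreover $\nu_0\to1$ for every agent, so $\bar a\to\sigma$.*

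Lemma 1 bounds what an agent can secure by shirking before the evidence against it becomes conclusive. Lemmas 2 and 3 reduce the network design problem to the choice of one sequence of debts per agent.

**Theorem 1.** *In the model of Section III, fix $\delta$ and an integer $m\ge1$, and let $\epsilon\to0$.*

*(a) If some sequence of equilibrium protocols implements $\sigma$ with $p=o(\epsilon^{m-1})$, then*
$$c_i\le\delta^{m-1}\min\{\delta B_i,F_i\}\qquad\text{for all }i. \tag{6}$$

*(b) Suppose that (6) is strict for every active agent; for $m=1$, it suffices that $c_i<\delta B_i$ for every active agent. Then there is a distributed protocol with $m+1$ ratings, independent of $\epsilon$, that is a perfect public equilibrium for all small $\epsilon$ and implements $\sigma$ with $p=O(\epsilon^m)$.*

*In (b), the threshold on $\epsilon$ and the implied constant depend only on $\delta,m,d,M$ and the set of triples $(c_i,B_i,F_i)$ that occur. They do not depend on $N$.*

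Since $c_i\le F_i$, the case $m=1$ of (6) is $c_i\le\delta B_i$. Each further power of $\epsilon$ costs one more factor of $\delta$. Part (a) also rules out fractional orders: if (6) fails, nothing better than order $\epsilon^{m-1}$ is possible. We do not decide sufficiency at equality.

### B. Patient Agents

For an active agent $i$, define
$$\lambda_i(C)=\inf_{1-C/F_i<\phi\le1}\ \frac{I(\phi)}{C-(1-\phi)F_i}\qquad(0<C<F_i),$$
and $\lambda_i(C)=0$ for $C\ge F_i$. This function is nonincreasing, and it is positive and finite on $(0,F_i)$. By definition,
$$I(\phi)\ge\lambda_i(C)\,\big(C-(1-\phi)F_i\big)\qquad(C>0,\ 0\le\phi\le1). \tag{7}$$
Put
$$J_i=\int_{c_i}^{\max\{c_i,B_i\}}\lambda_i(C)\,dC,\qquad J(\sigma)=\min_{i\text{ active}}J_i.$$

**Theorem 2.** *In the model of Section III, fix $\epsilon$ and a target $\sigma\ne0$, and let $\delta\to1$.*

*(a) Every sequence of equilibrium protocols that implements $\sigma$ satisfies*
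$$\limsup\,(1-\delta)\log(1/p)\le J(\sigma).$$

*(b) Suppose that $c_i<\min\{B_i,F_i\}$ for every active agent, and let $J'<J(\sigma)$. Then a family of distributed Regime B protocols, with a fixed finite number of ratings, implements $\sigma$ with $p\le e^{-J'/(1-\delta)}$ for all $\delta$ near $1$.*

The exponent simplifies when capacity is ample. Let
$$D=I(1)=(1-2\epsilon)\log\frac{1-\epsilon}{\epsilon}.$$
The function $I$ is convex and $I'(1)=2D$, so $I(\phi)\ge D(1-2(1-\phi))$. Hence $\lambda_i(C)=D/C$ whenever $2C\le F_i$, and
$$J_i=D\log(B_i/c_i)\qquad\text{if }c_i\le B_i\le F_i/2. \tag{8}$$
To first order in the exponent, the constraint on $p$ then reads $c_i\le\delta^{\log(1/p)/D}B_i$. The one-period delay in the condition of [1] is replaced by the time needed to detect shirking at false alarm rate $p$.

## VI. Performance Analysis

### A. Price of Anarchy

Social welfare is $V=\sum_i\bar u_i$. Let $V^{opt}$ be its maximum for obedient agents, and let $V^*$ be its supremum over all equilibrium protocols. Following [1], the price of anarchy is $PoA=V^{opt}/V^*$.

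**Throughout this section, assume that $V^{opt}>0$ and that each $b_j$ is a strictly concave function of the group totals of Example 2.** This includes all strictly concave benefits and all strictly concave functions of total received effort.

Welfare in one period equals $\sum_j(b_j(\hat a_j)-\|\hat a_j\|)$. The $j$th term is maximized exactly on a set $S_j$ with fixed group totals. The socially optimal profiles therefore form a polytope $\mathcal S=\prod_jS_j$. We use these sets as the service requirements, so $B_i$ and $F_i$ are the same for all $\sigma\in\mathcal S$.

Put $\delta_0=0$. For $m\ge1$, let $\delta_m$ be the infimum of the $\delta\in(0,1)$ for which some $\sigma\in\mathcal S$ satisfies (6), with $\delta_m=1$ if there is none. For a given $\delta$, this is a linear feasibility problem. The sequence $(\delta_m)$ is nondecreasing. It tends to $1$ because the total load is a positive constant on $\mathcal S$.

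**Proposition 1.** *Under the assumptions of this section:*

*(a) If $\delta_m<\delta<\delta_{m+1}$, then $V^{opt}-V^*=\Theta(\epsilon^m)$ as $\epsilon\to0$. For $m\ge1$, this means $PoA=1+\Theta(\epsilon^m)$.*

*(b) For fixed $\epsilon$,*
$$\lim_{\delta\to1}(1-\delta)\log\frac1{V^{opt}-V^*}=J^*:=\sup_{\sigma\in\mathcal S}J(\sigma).$$

*Proof.* The loss $w=V^{opt}-V$ of a protocol is at most $NMp$. If $m\ge1$ and $\delta>\delta_m$, some $\sigma\in\mathcal S$ satisfies (6) at a smaller discount factor. It then satisfies the hypothesis of Theorem 1(b) at $\delta$. Likewise, $J(\sigma)>0$ implies the hypothesis of Theorem 2(b). The cases $m=0$ and $J^*=0$ need only $V^*\ge0$. This proves both upper bounds on the loss.

Conversely, take equilibrium protocols with $w\to0$. Along a subsequence, $\bar a$ converges to some $\sigma$, and Jensen's inequality gives $\sigma\in\mathcal S$. The profiles with $b_i(\hat a_i)\le B_i-\zeta$ or $\|a_i\|\ge F_i+\zeta$ form a compact set disjoint from $\mathcal S$. The one-period loss is bounded away from zero on this set, so $q_i(\zeta)=O(w)$.

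Appendix B proves Theorems 1(a) and 2(a) with any such $w$ in place of $p$. Thus $w=o(\epsilon^m)$ would give (6) for $m+1$, contradicting $\delta<\delta_{m+1}$. Similarly, $w\le e^{-J''/(1-\delta)}$ along a sequence, with $J''>J^*$, would contradict $J(\sigma)\le J^*$. ∎

### B. Comparison with Protocols without Make-Up Work

In [1], an agent's rating determines what it receives but has no effect on what it must give. This restriction forces a first-order loss, however many ratings are used.

**Proposition 2.** *Under the assumptions of this section, fix $\delta$. Consider equilibrium protocols in which each agent's supply vector depends only on its own past alarms and on exogenous randomization. Their loss is $\Omega(\epsilon)$.*

*Proof.* Suppose that $w=o(\epsilon)$ along a sequence. As above, we may assume that $\bar a\to\sigma\in\mathcal S$. Choose an active agent $i$. By compactness, its benefit differs from $B_i$ by more than $\zeta$ with frequency $O(w)$.

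Sharing nothing in period $t$ alone saves $(1-\delta)\mathbb E\|a_i(t)\|$ and leaves the law of the agent's later loads unchanged. It multiplies the probability of any event concerning later recommendations by at most $1/\epsilon$. Averaging the incentive constraint over $t$ gives
$$(1-\delta)\|\bar a_i\|\le2\zeta+O(w/\epsilon).$$
Letting $\epsilon\to0$ and then $\zeta\to0$ gives $c_i=0$, a contradiction. ∎

### C. Example: Cooperative Estimation

Take the benefit $4-4/(1+\|\hat a_i\|)$ from [1], on any $d$-regular graph with $d\ge2$. Efficiency requires $\|\hat a_i\|=1$. Hence $B_i=2$, $F_i=d$, and the average load is $1$. The profile $\sigma_{ij}=1/d$ minimizes the largest load, so
$$\delta_m=2^{-1/m}.$$
Since $2^{-1/6}<0.9<2^{-1/7}$, the optimal loss at $\delta=0.9$ is $\Theta(\epsilon^6)$. Seven ratings attain this order. For $d\ge4$ and fixed $\epsilon$, (8) gives
$$PoA=1+2^{-(D+o(1))/(1-\delta)}\qquad(\delta\to1).$$

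## VII. Conclusions

The condition $c_i\le\delta B_i$ is the first in a sequence of conditions that determine, apart from equality cases, how many monitoring errors an information sharing network can absorb. Make-up work and local amnesty attain the optimal order when errors are rare, and approach the optimal exponent when agents are patient. With the same signals, neither centralized control nor unbounded memory improves these rates. The equality cases in (6), and the welfare rates for concave benefits outside the class of Section VI, remain open.

## Appendix

### A. Proof of Lemma 1

Fix $t$ and omit the index $i$. Consider a deviation that obeys before period $t$. In period $t+s$, for $s<n$, it independently shares nothing with probability $\phi_s$ and otherwise obeys. From period $t+n$ on, it obeys. Let $\mathbb P$ and $\mathbb Q_t$ be the laws of the protocol's full record under obedience and under this deviation.

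These laws differ only in the conditional distributions of $n$ alarms. Under $\mathbb Q_t$, the alarm in period $t+s$ has probability $\epsilon+(1-2\epsilon)\phi_s$ if the recommended action is nonzero, and $\epsilon$ otherwise. Thus $\log(d\mathbb Q_t/d\mathbb P)$ is a sum of $n$ terms, each bounded in absolute value by $\log(1/\epsilon)$. Their conditional means under $\mathbb Q_t$ are at most $I(\phi_s)$.

The likelihood ratio is therefore at most $\epsilon^{-n}$. Also, by Chebyshev's inequality for the centered martingale, its logarithm exceeds $\gamma+\sum_sI(\phi_s)$ with $\mathbb Q_t$-probability at most $n\log^2(1/\epsilon)/\gamma^2$. For either choice of $(\alpha,\beta)$, every event $E$ consequently satisfies
$$\mathbb Q_t(E)\le\alpha\mathbb P(E)+\beta.$$

Let $E_t$ be the event counted by $q(\zeta)$ in period $t$. The deviator's expected utility in period $t+s$ is at least
$$B-(1-\phi_s)F-2\zeta-M\,\mathbb Q_t(E_{t+s}),$$
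where $\phi_s=0$ for $s\ge n$.

Alternatively, the agent can share nothing from period $t+n$ on. The recommendations through period $t+n$ still have their $\mathbb Q_t$-law. The agent then earns at least $B-\zeta-M\mathbb Q_t(E_{t+n})$ in that period, and at least $0$ afterwards.

Use the first continuation if $F\le\delta B$, and the second otherwise. The equilibrium condition gives
$$(1-\delta)\sum_{s\ge0}\delta^s\,\mathbb E u(a(t+s))\ge B-R-2\zeta-M\beta-M\alpha(1-\delta)\sum_{s\ge0}\delta^s\,\mathbb P(E_{t+s}).$$
A bounded sequence and its normalized discounted tail sums have the same long-run average. Averaging over $t$ proves the inequality. The deviation that shares nothing from $t$ on gives $\bar u\ge0$ in the same way. ∎

### B. Proof of Theorems 1(a) and 2(a)

We prove both statements with $p$ replaced by any $w$ such that $q_i(\zeta)=O(w)$ for each $i$ and each fixed $\zeta>0$. By (5), $w=p$ qualifies. Since $\bar a\to\sigma$, Jensen's inequality gives
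$$\limsup\bar u_i\le B_i-c_i. \tag{9}$$

For Theorem 1(a), apply Lemma 1 with $n=m-1$, all $\phi_s=1$, and $(\alpha,\beta)=(\epsilon^{-n},0)$. Then $\alpha q_i(\zeta)\to0$, so (9) gives
$$c_i\le\delta^{m-1}\min\{\delta B_i,F_i\}+2\zeta.$$
Let $\zeta\to0$.

For Theorem 2(a), fix an active agent $i$ and omit its index. By (9) and $\bar u\ge0$, we have $B\ge c$. Thus $H:=\min\{B,F\}\ge c$, and $J_i=\int_c^H\lambda$.

Fix $\xi>0$. Choose $0<x_0<c$ and a partition $x_0<x_1<\dots<x_r=H$. For each $j<r$, choose $\phi^j\in[0,1]$ such that
$$x_j-(1-\phi^j)F>0,\qquad\frac{I(\phi^j)}{x_j-(1-\phi^j)F}\le\lambda(x_j)+\xi.$$
Starting from $x(0)=x_0$, solve $\dot x=x-(1-\phi^j)F$ while $x\in[x_j,x_{j+1})$. The solution reaches $H$ at a finite time $T$. Let $\phi(v)$ be the value $\phi^j$ in use at time $v$. Bounding the speed on each interval by its initial value gives
$$\int_0^TI(\phi(v))\,dv\le\Sigma:=\sum_{j<r}(\lambda(x_j)+\xi)(x_{j+1}-x_j).$$
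Integrating the derivative of $e^{-v}x(v)$ gives
$$\int_0^Te^{-v}(1-\phi(v))F\,dv+e^{-T}H=x_0.$$

Apply the second form of Lemma 1 with
$$n=\lfloor T/(1-\delta)\rfloor,\qquad\phi_s=\phi((1-\delta)s),\qquad\gamma=\xi/(1-\delta),\qquad\zeta<(c-x_0)/2.$$
Then $R\to x_0$, $\beta\to0$, and $\limsup(1-\delta)\log\alpha\le\Sigma+\xi$. By (9),
$$\liminf M\alpha q(\zeta)\ge c-x_0-2\zeta>0.$$
Hence $\limsup(1-\delta)\log(1/w)\le\Sigma+\xi$. Since $\lambda$ is monotone, this bound tends to $J_i$ as the partition is refined, $x_0\uparrow c$ and $\xi\to0$. Taking the minimum over active agents completes the proof. ∎

### C. Proof of Lemma 2

Inactive agents are always told to share nothing, and their alarms have no effect, so they obey. Fix an active agent $i$. Write $\mathbb E_n$ for expectation when it deviates in $n$ periods of the block, and put $\mu=\mathbb E_0X$.

*Step 1: the score.* We show that $\mu\to0$ and that, near the limit,
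$$(1+\eta/2)(1-\Delta)(\mathbb E_nX-\mathbb E_0X)\ge(1-\delta)n\qquad(0\le n\le L). \tag{10}$$
In Regime A this follows from $\mu=\epsilon$ and $\mathbb E_1X=1-\epsilon$.

In Regime B, $Z$ has mean $n/L$ and variance $O(1/L)$. Hence $\mathbb E_nX=n/L+O(L^{-1/3})$, uniformly in $n$. This gives $\mu\to0$, and for $n\ge L/2$ it gives
$$\mathbb E_nX-\mathbb E_0X\ge(1-o(1))\,n/L. \tag{11}$$
For $n<L/2$, regard $X$ as a function of the alarm count. Then
$$\mathbb E_{n+1}X-\mathbb E_nX=(1-2\epsilon)\,\mathbb E[X(A'+1)-X(A')],$$
where $A'$ counts the alarms outside the period of the additional deviation. The bracket is nonnegative. It equals $1/((1-2\epsilon)L)$ unless truncation at $0$ or $1$ occurs, which by Chebyshev's inequality has probability $O(L^{-1/3})$, uniformly in $n<L/2$. Summing these increments gives (11) uniformly for all $n$.

Finally,
$$\frac{1-\Delta}{(1-\delta)L}\to\frac{1-e^{-\tau}}\tau\ge1-\frac\eta4>\frac1{1+\eta/2},$$
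which proves (10).

*Step 2: continuation utilities.* An obedient active agent at level $0$ is an entrant with probability at most $(\mathbb E_0\Gamma_0(X)-c)/(C_1-c)=O(\mu)$. At most $d^2$ agents are close to $i$. So the event $G$ that none of them is an entrant has probability $1-O(\mu)$, whatever $i$ does in the block.

Let $U(\mathbf k)$ be agent $i$'s normalized discounted utility under obedience from the admissible profile $\mathbf k$. Put $e(\mathbf k)=U(\mathbf k)-(B-C_{k_i})$, so that $|e|\le2M$. Let $\mathbf k'$ be the next profile. We have
$$C_k=(1-\Delta)P_k+\Delta\Gamma_k(0),\qquad\mathbb E_0C_{k_i'}=\Gamma_{k_i}(0)+O(\mu).$$
The recursion for $U$ therefore becomes
$$e(\mathbf k)=(1-\Delta)\big(u_i(\mathbf k)-B+P_{k_i}\big)+\Delta\,\mathbb E_0e(\mathbf k')+O(\mu).$$
By (2), the first term is nonnegative. Since $\Delta$ stays away from $1$, minimizing over $\mathbf k$ gives $e\ge-O(\mu)$ everywhere.

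If $i$ is alone, the first term vanishes, and on $G$ the agent is still alone in the next block. Maximizing the positive part of $e$ over these profiles gives $e\le O(\mu)$ whenever $i$ is alone.

*Step 3: deviations.* Fix the current profile and write $k=k_i$. Let $W(r)$ be the expectation of $U(\mathbf k')$ when $i$'s provisional level is set to $r$. The other provisional levels are independent of $i$'s actions and alarms in the block, so $W$ does not depend on the deviation.

If $r\ge1$, then on $G$ the agent has new level $r$ and is therefore alone. Step 2 gives
$$W(r)=B-C_r+O(\mu)\quad(r\ge1),\qquad W(0)\ge B-C_0-O(\mu).$$
Put $\rho=(1+\eta/2)/(1+\eta)<1$. The debts are fixed, so near the limit $W(r)+\rho C_r$ is nonincreasing in $r$.

The agent learns nothing during a block. A pure deviation within the block thus departs from the recommendation in a fixed number $n$ of periods, and by (2) it saves at most $(1-\delta)n\ell_k$. The provisional level is stochastically nondecreasing in $n$. Hence the loss of continuation utility is
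$$\begin{aligned}\Delta\big(\mathbb E_0W(\tilde k)-\mathbb E_nW(\tilde k)\big)&\ge\rho\Delta\big(\mathbb E_nC_{\tilde k}-\mathbb E_0C_{\tilde k}\big)\\&=(1+\eta/2)(1-\Delta)\ell_k(\mathbb E_nX-\mathbb E_0X)\\&\ge(1-\delta)n\ell_k,\end{aligned}$$
where the last step is (10). No one-block deviation is profitable, even for an agent who knows the entire profile. The one-shot deviation principle, applied to blocks, completes the proof. None of the constants involves $N$. ∎

### D. Proof of Lemma 3

In the long run, the agent moves from $\{k<r\}$ to $\{k\ge r\}$ as often as it moves back. Its new level never exceeds its provisional level. So upward moves have frequency at most $\sum_{k<r}\nu_k\pi_{kr}$, and downward moves have frequency at least $\nu_r(1-\pi_{rr})$. At level $r\ge1$,
$$B(1-\pi_{rr})\ge C_r-\mathbb E_0C_{\tilde k}=\frac{1-\Delta}{\Delta}(P_r-C_r)-O(\mu).$$
The right side has a positive limit, which provides $\kappa$.

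Since $\pi_{0r}=O(\mu)$, induction gives $\nu_r=O(\mu)$ for every $r\ge1$. Thus $\nu_0\to1$. When all levels are $0$, the recommendation is $\sigma$, so $\bar a\to\sigma$. ∎

### E. Proof of Theorem 1(b)

Use Regime A with $K=m$, $C_0=c$, $C_m=B-\eta c$, and
$$C_{k+1}=\frac{C_k+\eta(1-\delta)F}{\delta}\qquad(0\le k\le m-2).$$
As $\eta\to0$, we have $C_{m-1}\to c/\delta^{m-1}$ and $C_m\to B$. The hypothesis therefore gives (1) for a small fixed $\eta$.

Blocks have length one, so Lemma 2 gives a perfect public equilibrium. By Lemma 3, it implements $\sigma$.

By (3) and (4), the level cannot rise without an alarm, and it rises by at most one after an alarm. Lemma 3 gives $\nu_r\le\epsilon\nu_{r-1}/\kappa$. Hence $p_i\le\nu_m\le(\epsilon/\kappa)^m$ for an active agent, while inactive agents have no outages. The constants here and in Lemmas 2 and 3 depend only on the quantities listed in the theorem. ∎

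### F. Proof of Theorem 2(b)

Choose $\eta$ so small that, for every active agent,
$$H:=\min\{B,F\}-\eta(c+1)>c+\eta.$$
Then $H<F$ and $H<C_K=B-\eta c$. Write $g=(1-\Delta)/\Delta$. In Regime B, $g\ge L(1-\delta)\ge\tau$ and $g\to e^\tau-1$.

Choose a common $\tau\le\eta/2$ so small that, for all active agents and all $\delta$ near $1$,
$$4gF\le\eta,\qquad H+\eta(1-\Delta)F\le\Delta C_K.$$
Space $C_0,\dots,C_{K-1}$ equally from $c$ to $H$, with a fixed mesh $h\le\tau\eta F$. Then (1) holds. By Lemmas 2 and 3, the protocols are equilibria and implement $\sigma$.

Define
$$\Phi(C)=e^{-\tau}\int_{c+\eta}^{\max\{C,\,c+\eta\}}\lambda(x+2\eta F)\,dx.$$
We claim that
$$\limsup\,(1-\delta)\log\pi_{kr}\le-\big(\Phi(C_r)-\Phi(C_k)\big)\qquad(k<r\le K-1). \tag{12}$$
This is trivial if $C_r\le c+\eta$, so assume $C_r>c+\eta$.

The event $\tilde k\ge r$ requires $\Gamma_k(X)>C_r-h$. Since $h\le g\eta F$ and
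$$\Gamma_k(X)-C_k=g\big[C_k-\ell_k+(1+\eta)\ell_kX\big],$$
it implies
$$C_r-C_k\le g\big[C_k+2\eta F-(1-X)\ell_k\big]. \tag{13}$$
If $\ell_k<F$, then $C_k<\Delta c+(1-\Delta)F\le c+gF$. In that case (13) would give $C_r\le c+4gF\le c+\eta$, so $\pi_{kr}=0$.

If $\ell_k=F$, then (7), (13) and the monotonicity of $\lambda$ give
$$I(X)\ge\frac{\lambda(C_k+2\eta F)(C_r-C_k)}g\ge\frac{e^\tau}g\big(\Phi(C_r)-\Phi(C_k)\big).$$
Under obedience, the Chernoff bound is $\Pr(Z\ge\phi)\le e^{-LI(\phi)}$ for $\phi\in[0,1]$. The function $I$ is increasing and $2D$-Lipschitz on $[0,1]$, and $X$ is within $L^{-1/3}$ of the truncation of $Z$ to $[0,1]$. Therefore
$$\Pr(I(X)\ge y)\le\exp(-Ly+2DL^{2/3})\qquad(y\ge0).$$
Since $(1-\delta)Le^\tau/g\to\tau e^\tau/(e^\tau-1)\ge1$ and $(1-\delta)L^{2/3}\to0$, claim (12) follows.

The number of levels is fixed. Lemma 3, (12) and induction on $r$ thus give
$$\limsup\,(1-\delta)\log\nu_r\le-\Phi(C_r)\qquad(r\le K-1).$$
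For the last level, use $\pi_{kK}\le\pi_{k,K-1}$ when $k<K-1$, and $\pi_{K-1,K}\le1$. This gives
$$\limsup\,(1-\delta)\log\nu_K\le-\Phi(H).$$
Finally, $p_i\le\nu_K$, and $\Phi(H)\to J_i$ as $\eta\to0$, because $\tau\le\eta/2$. Choosing $\eta$ so that $\Phi(H)>J'$ for every active agent proves the theorem. ∎
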